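# Optimal rates for estimating the filter of a linear process with heavy-tailed innovations from its order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood moment estimators of the Generalized Pareto parameters use only the largest order statistics. For a linear process with tail index $\alpha$, Martig and Hüsler found that their asymptotic covariance depends on the relative sizes of the filter coefficients. We ask how well these sizes can be estimated from the order statistics themselves, when the innovation law is unknown. We construct estimators with rate $n^{1/\alpha}$ for $\alpha<2$ and, under two further conditions, with rates $(n\log n)^{1/2}$ for $\alpha=2$ and $n^{3/(2\alpha+2)}$ for $\alpha>2$. An explicit autoregressive example shows that none of these rates can be improved, even by using the entire sorted sample.

## 1 Order statistics of a linear process with regularly varying tails

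Let
$$X_t=\sum_{h=0}^\infty c_hZ_{t-h}\tag{A.1}$$
be driven by iid copies of a random variable $Z$. For some $\alpha=1/\gamma>0$, suppose that
$$P(|Z|>z)\text{ is regularly varying of index }-\alpha,\qquad \frac{P(Z>z)}{P(|Z|>z)}\to\pi_1\in[0,1].\tag{A.2}$$
The coefficients do not all vanish, and for some $A>0$ and $u>1$,
$$|c_h|<Au^{-h},\qquad h\ge0.\tag{A.3}$$
These are **Assumptions 1–3**, as in [13]. Rescaling $Z$, we take $\max_h|c_h|=1$. Let $1=a_0\ge a_1\ge\dots$ be the non-zero $|c_h|$ in decreasing order, followed by zeros if there are only finitely many. Let $M_1\ge\dots\ge M_n$ be the order statistics of $|X_1|,\dots,|X_n|$.

Zhang's likelihood moment estimators [17], with tuning constant $r<0$, fit a Generalized Pareto distribution to the excesses $M_m-M_{k+1}$, $m\le k$. Under additional assumptions, Martig and Hüsler [13] obtain
$$\sqrt k\begin{pmatrix}\hat\gamma_{LME}-\gamma\\ \hat\sigma_{LME}/\sigma(n/k)-1\end{pmatrix}\overset{D}{\to}N(\mathbf 0,L\Sigma L^T),\tag{1.1}$$
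where $\sigma$ is the scale function. The matrix $L\Sigma L^T$ is an explicit smooth function of $\gamma$ and of
$$(\varphi_1,\varphi_2,\varphi_3)=\frac1{\sum_ja_j^\alpha}\sum_{i<j,\ a_j>0}a_j^\alpha\Big(1,\ (a_i/a_j)^{r\alpha},\ \log(a_i/a_j)\Big).\tag{1.2}$$
So the estimators ignore the time order, while their precision depends on the filter through the $a_j$. *Can the $a_j$ be estimated from the same order statistics, and at what rate?* The marginal law cannot answer this, because AR(1) processes with different coefficients can share it exactly.

Much is known when the time order is available. Autoregressive coefficients are then estimated at rate $\sqrt n$ if $\alpha>2$ [2], and at essentially the rate $n^{1/\alpha}$ if $\alpha<2$ [4]. The usual estimators of cluster characteristics, such as [7], also use the times of the exceedances. The closest earlier work we know of is that of Drees [6], who estimates the asymptotic variance of a tail estimator from its fluctuations in $k$. This needs only order statistics, but does not estimate the filter.

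Lost labels have been studied for independent pairs, as the broken sample problem [5, 1, 11]. The information in the empirical distribution of a discrete-valued process is considered in [15]. We know of no earlier rate or lower bound for our question.

For innovations with Pareto-like density, the smallest attainable order of the error turns out to be
$$\delta_n:=\begin{cases}n^{-1/\alpha},&\alpha<2,\\ (n\log n)^{-1/2},&\alpha=2,\\ n^{-3/(2\alpha+2)},&\alpha>2.\end{cases}\tag{1.3}$$
The upper bounds are Theorems 3 and 5 in Section 2. The lower bound is Theorem 8 in Section 3, and applies to every symmetric function of $X_1,\dots,X_n$. In the AR(1) family used there, sorting the sample therefore worsens the rate exactly when the variance is finite.

The last exponent has a simple explanation. Near the level $T=n^{1/(\alpha+1)}$, the spacings of the order statistics become as small as a typical innovation. About $T$ clusters lie above this level, and a typical one carries information of order $T^2$ on $a_j$. The lower bound says that the rest of the sorted sample adds at most a constant multiple of this total $T^3$.

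## 2 Rates of convergence of $\tilde a_j$ and $\hat a_j$

In this section we first extract the cluster of the largest innovation from the order statistics, which gives an estimator $\tilde a_j$. For $\alpha\ge2$ we then refine it to an estimator $\hat a_j$. The constant $C$ may change from line to line, and "whp" means with probability tending to one.

We assume that $Z$ has a density $g$ outside a bounded interval, with
$$z\,(g(z)+g(-z))=O\big(P(|Z|>z)\big),\qquad z\to\infty.\tag{A.4}$$
The refinement needs the stronger condition
$$g(\pm z)=\kappa_\pm z^{-\alpha-1}+O(z^{-\alpha-3/2}),\qquad \kappa_++\kappa_->0.\tag{A.5}$$
It also needs the target $a=a_j>0$ not to be approximated too well by other ratios of coefficients. With $d_{hl}:=|c_l/c_h|-a$ for $c_h\ne0$, we require
$$\sum_{h,l}|c_h|^\alpha|d_{hl}|^{-1/2}\,\mathbf 1\{0<|d_{hl}|\le a/2\}<\infty.\tag{A.6}$$
These are **Assumptions 4–6**. No mixing or invertibility condition is used.

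For large $x$, define $b(x)$ by $P(|Z|>b(x))=1/x$. Put $\ell:=\lceil\log^2n\rceil$ and $\tau:=n^{3\gamma/5}$. Let $Z'_t$ be iid with the law of $Z$ given $|Z|\le\tau$, and define $W=(W_h)_{0\le h\le\ell}$ by
$$W_h:=\sum_{l\le\ell,\ l\ne h}c_lZ'_{h-l}.$$
For $0<\beta\le1$ with $\beta<\alpha$, uniformly in $h$ and large $n$,
$$|W_h|\le C\tau,\qquad E|W_h|^\beta\le C.\tag{2.1}$$
The first lemma is a coupling form of the cluster representation of Davis and Resnick [3].

**Lemma 1.** *Let Assumptions 1–3 hold. On an extended probability space there are iid pairs $(\zeta_i,W_i)$, $i\le n$, with independent components distributed as $Z$ and $W$, such that the following holds whp for $x_{ih}:=|c_h\zeta_i+W_{ih}|$. The times $i+h$ with $|\zeta_i|>\tau$ and $0\le h\le\ell$ are distinct, lie in $[1,n]$, and satisfy*
$$\big||X_{i+h}|-x_{ih}\big|\le n^{-5}.$$
*All other $|X_t|$, $t\le n$, and all other $x_{ih}$ are at most $C\tau$.*

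*Proof.* Let $B:=\{i\in[1-\ell,n]:|Z_i|>\tau\}$. Call $B$ good if it lies in $[1,n-\ell]$ and its points are more than $2\ell$ apart. Since $P(|Z|>\tau)=n^{-3/5+o(1)}$, a union bound shows that $B$ is good whp.

If $B$ is good and $i\in B$, set $\zeta_i:=Z_i$ and $W_{ih}:=\sum_{l\le\ell,\,l\ne h}c_lZ_{i+h-l}$. These pairs use disjoint sets of innovations. Draw all pairs not yet defined independently, with $W_i$ distributed as $W$, and $\zeta_i$ distributed as $Z$ given $|Z|>\tau$ or given $|Z|\le\tau$, according as $i\in B$ or not. Averaging over $B$ gives the stated joint law.

It remains to discard the terms $h>\ell$ in (A.1). By Markov's inequality, their sum exceeds $n^{-5}$ in modulus for some $t\le n$ with probability at most $Cn^{1+5\beta}u^{-\beta\ell}\to0$. ∎

For $|\zeta_i|>\tau$ we call $|X_{i+h}|$ *member $h$ of cluster $i$*. Ratios within a cluster repeat from one cluster to the next, while ratios between clusters do not. This suggests the following definition.

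Choose integers $k_0\to\infty$ with $k_0\le\log n$, and put $\varepsilon:=\exp(-\sqrt{\log n})$. Call $m\le k_0$ *recurrent* if
$$\#\Big\{(m',m'')\in\{1,\dots,k_0\}^2:\ \Big|\log\frac{M_{m'}}{M_{m''}}-\log\frac{M_m}{M_1}\Big|\le\varepsilon\Big\}\ge\sqrt{k_0}.$$
Let $\tilde a_0\ge\tilde a_1\ge\dots$ be the ratios $M_m/M_1$ for recurrent $m$, followed by zeros.

**Result 2.** *Let Assumptions 1–4 hold, let $i^*$ maximize $|\zeta_i|$, and fix $\eta\in(0,1)$. Then whp:*

*(i) If $m$ is recurrent, then $M_m$ is a member $h$ of cluster $i^*$, and $\big|\log(M_m/M_1)-\log|c_h|\big|\le\varepsilon/2$.*

*(ii) Every member $h$ of cluster $i^*$ with $|c_h|\ge\eta$ has a recurrent rank.*

*Proof.* Fix $h_0$ with $|c_{h_0}|=1$, and put $v:=b(n/(2k_0))=n^{\gamma+o(1)}$. Then $\tau/v=o(\varepsilon)$. Whp at least $k_0$ of the $|\zeta_i|$ exceed $v$, so $M_{k_0}\ge v/2$. By Potter's bounds, $nP(|Z|>k_0^{2\gamma}v)=O(k_0^{-1/2})$, so whp $|\zeta_{i^*}|\le k_0^{2\gamma}v$.

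By Lemma 1, whp every observation of size at least $v/2$ is therefore a member $h$ of a cluster $i$ with
$$i\in I:=\{i:|\zeta_i|\ge v/4\},\qquad h\in J:=\{h:|c_h|\ge k_0^{-2\gamma}/4\},$$
and its logarithm is within $\varepsilon/4$ of $\log|c_h\zeta_i|$. We have $|I|\le Ck_0$ whp, and $|J|\le C\log k_0$ by (A.3).

Given $I$, the variables $\xi_i:=\log|\zeta_i|$, $i\in I$, are independent, with densities bounded by $C$ because of (A.4). The same bound holds for the density of any non-zero integer combination of them. Since $k_0^4|J|^4\varepsilon\to0$, whp the relation
$$\Big|\xi_{i_1}-\xi_{i_2}-\xi_{i_3}+\xi_{i_4}+\log\Big|\frac{c_{h_1}c_{h_4}}{c_{h_2}c_{h_3}}\Big|\Big|\le2\varepsilon,\tag{2.2}$$
with indices in $I$ and $J$, holds only if $\{i_1,i_4\}=\{i_2,i_3\}$ as multisets. In particular, distinct $\xi_i$ differ by more than $2\varepsilon$. Hence $M_1$ belongs to cluster $i^*$, and $|\log M_1-\xi_{i^*}|\le\varepsilon/4$.

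Suppose $M_m$ belongs to a cluster $i\ne i^*$. Every pair $(m',m'')$ counted for $m$ gives a relation (2.2) with $i_1=i$ and $i_2=i^*$. Thus $M_{m'}$ belongs to cluster $i$ and $M_{m''}$ to cluster $i^*$. There are at most $|J|^2<\sqrt{k_0}$ such pairs, which proves (i).

For (ii), put $v':=b(n/k_0^{2/3})\ge v$. Whp at most $Ck_0^{2/3}|J|<k_0$ observations exceed $v'$, so all of them have rank at most $k_0$. Also whp, at least $\sqrt{k_0}$ clusters, including $i^*$, have $|\zeta_i|>2v'/\eta$. In each of these, members $h$ and $h_0$ exceed $v'$, and their log-ratio is within $\varepsilon/2$ of $\log|c_h|$. These pairs make the rank of member $h$ of cluster $i^*$ recurrent. ∎

**Theorem 3.** *Let Assumptions 1–4 hold. Then for each $j$,*
$$\tilde a_j-a_j=O_P(1/b(n)).$$
*Moreover, whp $\tilde a_j\le2a_j$ for all $j$ simultaneously.*

*Proof.* The second claim follows from Result 2(i), and settles the case $a_j=0$. For $a_j>0$ take $\eta=a_j/2$. The index $i^*$ is independent of the $W_i$. By (2.1), each of the finitely many members with $|c_h|\ge\eta$ therefore equals $|c_h\zeta_{i^*}|+O_P(1)$, and the largest of them is whp $M_1$.

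Since $b(n)/|\zeta_{i^*}|=O_P(1)$, their ratios to $M_1$ equal $|c_h|+O_P(1/b(n))$. Whp all their ranks are recurrent, and all other recurrent ratios are below $3a_j/4$. Decreasing rearrangement does not increase the supremum distance, so the first claim follows. ∎

For $\alpha<2$ and $P(|Z|>z)\asymp z^{-\alpha}$, this is the rate (1.3).

Now let $\alpha\ge2$, fix $j\ge1$ with $a=a_j>0$, and suppose that $M_1,\dots,M_k$ are available. Let $T$ be the smallest power of two with $M_T\le T$. Let $T'$ be the largest power of two not exceeding $\sqrt{TM_1}$. Put $\mathcal M:=\{m\le k:T<M_m\le T'\}$, and let $\bar M$ be the mean of the $M_m$ with $m\in\mathcal M$.

Fix an odd $C^2$ function $\psi$, supported in $[-1,1]$, with $\psi(y)=y$ for $|y|\le1/2$. Put $\psi_q(y):=q\psi(y/q)$ and
$$\Delta_q(s):=\sum_{m\in\mathcal M}(M_m-\bar M)\sum_{m'\le k,\ m'\ne m}\psi_q(M_{m'}-sM_m).$$
Accidental pairs will nearly cancel because $\int\psi_q=0$. The centring at $\bar M$ removes the unknown mean contribution of pairs from the same cluster. Let $\hat q$ be the smallest positive integer $q$ with
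$$-\Delta_q'(\tilde a_j)\ge q^{-1}\sum_{m\in\mathcal M}(M_m-\bar M)^2.\tag{2.3}$$
We define $\hat a_j$ as the zero of $\Delta_{\hat q}$ nearest to $\tilde a_j$. If any of these objects is undefined, we put $\hat a_j:=\tilde a_j$. The construction does not require knowledge of $\alpha$.

We first study deterministic levels
$$T\asymp n^{1/(\alpha+1)},\qquad T'\asymp T^{1+\gamma/2}.\tag{2.4}$$
For these, $\tau=o(T)$ and $T'=O(T^{5/4})$. Put
$$\mu_p:=n\int_T^{T'}x^{p-\alpha-1}dx,\qquad e_p:=\mu_{p-1/2}+\mu_{2p}^{1/2}.$$
Then $\mu_p\asymp T^{p+1}$ for $p<\alpha$, and $\mu_4\le T'^2\mu_2$. Consequently
$$\mu_2\asymp\delta_n^{-2},\qquad e_0\asymp T^{1/2},\qquad e_1\asymp\mu_2^{1/2},\qquad e_p=o(\mu_p)\quad(p=0,1,2).\tag{2.5}$$
With $w_p(x):=x^p\mathbf 1\{T<x\le T'\}$, define
$$N_p:=\sum_{i,h}w_p(x_{ih}),\qquad A_p(\chi):=\sum_{(i,h)\ne(i',l)}w_p(x_{ih})\,\chi(x_{i'l}-ax_{ih}).$$
Let $\mathcal R$ be the set of pairs $(h,l)$ of distinct indices in $[0,\ell]$ with $d_{hl}=0$. For large $n$ it contains a pair with $|c_h|=1$. Finally put $V_{hl}:=\operatorname{sgn}(c_l)W_l-a\operatorname{sgn}(c_h)W_h$ and
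$$\lambda:=(\kappa_++\kappa_-)\sum_{h\le\ell}|c_h|^\alpha,\qquad \lambda(\chi):=\sum_{(h,l)\in\mathcal R}|c_h|^\alpha\big(\kappa_+E\chi(V_{hl})+\kappa_-E\chi(-V_{hl})\big).$$

**Result 4.** *Let Assumptions 1–6 and (2.4) hold, with $\alpha\ge2$. Let $\chi$ be bounded and measurable with compact support, and let $p\in\{0,1,2\}$. Then $\lambda(\chi)=O(1)$ and*
$$N_p=\lambda\mu_p+O_P(e_p),\qquad A_p(\chi)=O_P(\mu_p).$$
*If $\int\chi=0$, then $A_p(\chi)=\lambda(\chi)\mu_p+O_P(e_p)$.*

*Proof.* If $x_{ih}\ge aT/2$ and $\pm\zeta_i>0$, then $x_{ih}=|c_h\zeta_i|\pm\operatorname{sgn}(c_h)W_{ih}$. By (A.5), given $W_i$, the sub-density of $x_{ih}$ on the event $\{\pm\zeta_i>0\}$ is therefore
$$|c_h|^\alpha x^{-\alpha-1}\Big(\kappa_\pm+O\big(x^{-1/2}+|W_{ih}|/x\big)\Big),\qquad x\ge aT/2,\tag{2.6}$$
uniformly in $h$. This is at most $C|c_h|^\alpha x^{-\alpha-1}\le C|c_h|^\alpha/n$. By (2.1), the points $(x_{ih})_h$ have intensity
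$$\iota(x)=\lambda x^{-\alpha-1}\big(1+O(x^{-1/2})\big),\qquad x\ge aT/2.$$
Thus $EN_p=\lambda\mu_p+O(\mu_{p-1/2})$. Independence in $i$ and Minkowski's inequality in $h$ give $\operatorname{Var}N_p\le C\mu_{2p}(\sum_h|c_h|^{\alpha/2})^2$. This proves the claim for $N_p$. We split $A_p(\chi)$ into three parts.

*Terms with $i=i'$ and $d_{hl}=0$.* Here the argument of $\chi$ equals $\operatorname{sgn}(\zeta_i)V_{hl}$, with $V_{hl}$ formed from $W_i$. On $\mathcal R$ we have $|c_h|^{\alpha/2}=a^{-\alpha/4}|c_hc_l|^{\alpha/4}$, so $\sum_{\mathcal R}|c_h|^{\alpha/2}\le C$. In particular $\lambda(\chi)=O(1)$. As for $N_p$, formula (2.6) gives mean $\lambda(\chi)\mu_p+O(\mu_{p-1/2})$ and variance $O(\mu_{2p})$.

*Terms with $i=i'$ and $d_{hl}\neq0$.* For $x_{ih}>T$,
$$|x_{il}-ax_{ih}|\ge|d_{hl}|x_{ih}-|W_{il}|-(a+|d_{hl}|)|W_{ih}|\ge\tfrac12|d_{hl}|x_{ih}-|W_{il}|-|W_{ih}|.$$
So a term vanishes unless $|d_{hl}|x_{ih}\le C(1+|W_{ih}|+|W_{il}|)$. For large $n$ this excludes $|d_{hl}|>a/2$. For the remaining terms,
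$$|\chi(x_{il}-ax_{ih})|\le C\Big(\frac{1+|W_{ih}|+|W_{il}|}{|d_{hl}|\,x_{ih}}\Big)^{1/2}.$$
By (2.1), (2.6) and (A.6), the expected modulus of this part is $O(\mu_{p-1/2})$.

*Terms with $i\ne i'$.* Their mean is
$$n(n-1)\int w_p(x)\iota(x)\int\chi(y)\iota(ax+y)\,dy\,dx.$$
Since $nx^{-\alpha-1}\le C$ for $x\ge T$, this is $O(\mu_p)$. It is $O(\mu_{p-1/2})$ if $\int\chi=0$.

For the variance, fix $h,l$ and consider the kernel $U:=w_p(x_{1h})\chi(x_{2l}-ax_{1h})$. The density bound gives $EU^2\le C|c_hc_l|^\alpha\mu_{2p}/n^2$. Given either argument, $U\neq0$ has probability at most $C/n$. By Cauchy–Schwarz, the conditional expectation of $U$ given either argument has second moment at most $CEU^2/n$. Hoeffding's variance formula [9] now bounds the variance of the sum over $i\ne i'$ by $C|c_hc_l|^\alpha\mu_{2p}$. Minkowski's inequality in $(h,l)$ gives total variance $O(\mu_{2p})$.

Adding the three parts and using (2.5) completes the proof. ∎

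We now come to the main theorem.

**Theorem 5.** *Let $\alpha\ge2$ and $j\ge1$, and let Assumptions 1–6 hold with $a=a_j>0$. If $k\le n$ and $k/n^{1/(\alpha+1)}\to\infty$, then*
$$\hat a_j-a_j=O_P(\delta_n).$$

*Proof.* Let $y\asymp n^{1/(\alpha+1)}$. The expected number of $x_{ih}$ above $y$ is at most $Cny^{-\alpha}$, and their number is at least the binomial count $\#\{i:|\zeta_i|>2y\}$. By Lemma 1, $T/n^{1/(\alpha+1)}$ is therefore bounded away from $0$ and $\infty$ in probability. So is $M_1/n^\gamma$.

Since $T$ and $T'$ are powers of two, outside an event of arbitrarily small probability they agree with one of finitely many deterministic sequences satisfying (2.4). It suffices to treat one such sequence.

Put $\rho_n:=1/(T'\log n)$ and consider $|s-a|\le\rho_n$. By Theorem 3 and (2.4), $\tilde a_j-a=o_P(\rho_n)$. Also $\delta_n=o(\rho_n)$.

Fix $q$. Only observations above $aT/2$ enter $\Delta_q(s)$, and whp there are fewer than $k$ of them. By (2.6), whp no $x_{ih}$ is within $n^{-5}$ of $T$ or $T'$. Replacing the observations by the $x_{ih}$ thus changes $\Delta_q$, $\Delta'_q$ and the sum in (2.3) by $O(n^2T'^2n^{-5})=o(1)$, whp. We make this replacement.

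By Result 4 and (2.5), $A_0(\psi_q)/N_0=\lambda(\psi_q)/\lambda+O_P(T^{-1/2})$. Hence
$$\Delta_q(a)=A_1(\psi_q)-N_1\frac{A_0(\psi_q)}{N_0}=O_P(e_1+\mu_1T^{-1/2})=O_P(\mu_2^{1/2}).\tag{2.7}$$
Put $\nu:=\mu_2-\mu_1^2/\mu_0$. Since $\mu_1^2/(\mu_0\mu_2)\to\alpha(\alpha-2)/(\alpha-1)^2<1$, we have $\nu\asymp\mu_2$. As $\int\psi_q'=0$, Result 4 also gives
$$-\Delta_q'(a)=A_2(\psi_q')-\frac{N_1}{N_0}A_1(\psi_q')=\lambda(\psi_q')\nu+o_P(\mu_2),$$
$$\sum_{m\in\mathcal M}(M_m-\bar M)^2=N_2-\frac{N_1^2}{N_0}=\lambda\nu+o_P(\mu_2).$$
With $\chi:=\mathbf 1_{[-q-1,q+1]}$, the bound on $\psi_q''$ yields
$$\sup_{|s-a|\le\rho_n}|\Delta_q'(s)-\Delta_q'(a)|\le\frac C{\log n}\Big(A_2(\chi)+\frac{N_1}{N_0}A_1(\chi)\Big)=o_P(\mu_2).\tag{2.8}$$

By (2.1), $|E\psi_q'(\pm V_{hl})-1|\le C/q$ uniformly. So $\lambda(\psi_q')\ge(\kappa_++\kappa_-)/2$ for large $q$ and $n$, and there is a constant $q_1$ with $\hat q\le q_1$ whp. Hence (2.7) and (2.8) hold for $q=\hat q$.

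By (2.3) and (2.8), whp $-\Delta_{\hat q}'\ge\lambda\nu/(2q_1)$ throughout $[a-\rho_n,a+\rho_n]$. By (2.7), this interval then contains whp exactly one zero of $\Delta_{\hat q}$, at distance $O_P(\mu_2^{-1/2})=O_P(\delta_n)$ from $a$. Both this zero and $\tilde a_j$ are within $o_P(\rho_n)$ of $a$, so the zero is whp $\hat a_j$. ∎

To estimate the covariance matrix in (1.1), the first estimator already suffices. Take $k_0\le k$, so that only order statistics used in the Generalized Pareto fit are needed.

**Corollary 6.** *Let Assumptions 1–4 hold and let $\hat\gamma\overset P\to\gamma$. Let $\hat V$ be obtained from $L\Sigma L^T$ by inserting $\hat\gamma$ and the $\tilde a_j$. Then $\hat V\overset P\to L\Sigma L^T$. If only finitely many $c_h$ are non-zero, the error is $O_P(|\hat\gamma-\gamma|+1/b(n))$.*

*Proof.* By Theorem 3, every term of the sums in (1.2) converges in probability. Whp $1/\hat\gamma\ge\alpha/2$ and $\tilde a_j\le\min(1,2Au^{-j})$ for all $j$. The terms with index $j$ are then at most $Cu^{-j\alpha/4}$, which is summable over $i\le j$. This proves consistency. In the finite case, whp $\tilde a_j=0$ whenever $a_j=0$, and (1.2) is smooth in $\gamma$ and the remaining $a_j$. ∎

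## 3 Checking the conditions and the sharpness of the main theorem

We first check the assumptions in familiar models. We then construct a family in which (1.3) cannot be improved.

**Example 1.** Condition (A.5) holds for Pareto, Generalized Pareto and Student innovations.

By (A.3), only $O(1+\log(1/|c_h|))$ indices $l$ satisfy $|d_{hl}|\le a/2$. Hence (A.6) holds whenever $a$ is an isolated point of the set of ratios $|c_l/c_h|$. This covers every finite moving average and every causal AR(1) or ARMA(1,1) process. We do not know whether (A.6) can be dropped in general.

For Pareto innovations with $\alpha>2$, the choice $k=n^{2\vartheta/(2+\alpha)}$ with $0<\vartheta<1$ is proposed in [13]. It satisfies the condition of Theorem 5 when $\vartheta>(\alpha+2)/(2\alpha+2)$. △

**Example 2.** We use the classical link between self-decomposable laws and AR(1) processes [8]. Fix $\alpha>0$, put $w(z):=\min(1,|z|^{-\alpha})$, and let $f$ be the density with characteristic function $e^\Psi$, where
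$$\Psi(t):=-\frac{t^2}2+\int(\cos tz-1)\frac{w(z)}{|z|}\,dz.$$
For $0<\phi<1$, let $g_\phi$ be the density with characteristic function $e^{\Psi(t)-\Psi(\phi t)}$. Explicitly,
$$g_\phi=\phi^2\sum_{m\ge0}\frac{\mathfrak n_\phi*\nu_\phi^{*m}}{m!},\qquad \nu_\phi(z):=\frac{w(z)-w(z/\phi)}{|z|},$$
where $\mathfrak n_\phi$ is the $N(0,1-\phi^2)$ density. The function $\nu_\phi$ vanishes for $|z|<\phi$, equals $(1-\phi^\alpha)|z|^{-\alpha-1}$ for $|z|\ge1$, and has mass $2\log(1/\phi)$.

The stationary process
$$X_t=\phi X_{t-1}+Z_t,\qquad Z_t\sim g_\phi,\tag{3.1}$$
has $a_1=\phi$, and its marginal density is $f$ for every $\phi$.

From now on, $\phi$ ranges over a compact interval $\Phi\subset(0,1)$ of positive length, and constants are uniform on $\Phi$. Put $\omega(z):=(1+|z|)^{-\alpha-1}$. Since $\omega*\omega\le C\omega$, the series shows that $g_\phi$, $|g_\phi'|$ and $|g_\phi''|$ are at most $C\omega$. Its term $m=1$ shows that $g_\phi\ge\omega/C$. Differentiating the characteristic function gives
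$$\partial_\phi g_\phi=\frac2\phi g_\phi-\phi g_\phi''+(\partial_\phi\nu_\phi)*g_\phi,\qquad \partial_\phi\nu_\phi(z)=-\alpha\phi^{\alpha-1}|z|^{-\alpha-1}\mathbf 1\{|z|>\phi\}.$$
The series argument also applies to $f$. There we absorb the jumps in $[-1,1]$, whose sum has all exponential moments, into the Gaussian factor. Thus
$$f\asymp g_\phi\asymp\omega,\qquad|g_\phi'|+|\partial_\phi g_\phi|\le C\omega.\tag{3.2}$$

Termwise passage to the limit in the series gives $P(Z>z)\sim\int_z^\infty\nu_\phi$. So Assumptions 1–4 and 6 hold, with $b(n)\asymp n^{1/\alpha}$.

For $\alpha\ge2$, differentiating the characteristic function in $t$ gives
$$zg_\phi(z)=-(1-\phi^2)g_\phi'(z)+\int(z-y)\nu_\phi(z-y)g_\phi(y)\,dy.$$
Splitting at $|y|=|z|/2$ shows that the right side is $z\nu_\phi(z)+O(|z|^{-\alpha-1})$. So (A.5) holds as well. By Theorems 3 and 5, $\phi$ can be estimated from the order statistics with error $O_P(\delta_n)$, for every $\alpha>0$. △

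For the lower bound with $\alpha>2$, we cut the path of (3.1) into independent pieces by Nummelin splitting [14]. Exchanging the ends of two pieces leaves the sorted sample unchanged. As in Stein's use of antisymmetric functions [16], this produces a statistic that is orthogonal to every function of the sorted sample. We choose it to approximate the score.

Let $\alpha>2$ and $T:=n^{1/(\alpha+1)}$. Put $K(x,y):=g_\phi(y-\phi x)$ and $\dot K:=\partial_\phi K$. Write $\|G\|^2:=\int G^2/f$. From (3.2) and $\omega(y-\phi x)\le(1+|x|)^{\alpha+1}\omega(y)$ we get
$$|\dot K(x,y)|\le C(1+|x|)K(x,y),\qquad\|K(x,\cdot)\|^2\le C(1+|x|)^{\alpha+1}.\tag{3.3}$$
Since $K$ is a Markov kernel whose invariant density $f$ does not depend on $\phi$,
$$\int\dot K(x,y)\,dy=0,\qquad\int f(x)\dot K(x,y)\,dx=0.\tag{3.4}$$

Let $V(x):=(1+|x|)^{\alpha/2}$. Minkowski's inequality gives $(KV)^{2/\alpha}(x)\le\phi|x|+C$. Hence the drift condition $KV\le\rho V+B\mathbf 1_{[-R,R]}$ of [12] holds for some $\rho<1$ and $B,R>0$. By (3.2), we can choose $\theta_0>0$, independent of $\phi$, such that $\theta:=\theta_0\mathbf 1_{[-R,R]}$ satisfies $K(x,y)\ge2\theta(x)f(y)$. Then
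$$Q(x,y):=K(x,y)-\theta(x)f(y)\ge\tfrac12K(x,y)\ge\theta(x)f(y).$$
For $\tilde V:=V+B/\theta_0$ we have $Q\tilde V\le\tilde V-(1-\rho)V$. Iterating gives
$$\sum_{m\ge0}Q^mV\le CV.\tag{3.5}$$

Generate the chain as follows. From $x$, a step to $y$ is *cut* with density $\theta(x)f(y)$ and *uncut* with density $Q(x,y)$. The cuts divide $X_1,X_2,\dots$ into iid pieces $\mathcal E_1,\mathcal E_2,\dots$. A piece $\mathcal E=(x_1,\dots,x_m)$ has density
$$f(x_1)Q(x_1,x_2)\cdots Q(x_{m-1},x_m)\theta(x_m).\tag{3.6}$$
With $p:=\int f\theta$ we have $fQ=(1-p)f$. So the lengths are geometric, and the steps are cut independently with probability $p$. The $m$th step of a piece has sub-density $(1-p)^{m-1}f(x)Q(x,y)$.

For a function $F(x,y)$, write $\langle F,\mathcal E\rangle:=\sum F(x,y)/Q(x,y)$, summed over the steps $(x,y)$ within $\mathcal E$. Then
$$E\langle F,\mathcal E\rangle=\frac1p\iint f(x)F(x,y)\,dx\,dy.\tag{3.7}$$
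If $\int F(x,y)\,dy=0$ for all $x$, the summands are martingale differences, and
$$E\langle F,\mathcal E\rangle^2=\frac1p\iint f(x)\frac{F(x,y)^2}{Q(x,y)}\,dx\,dy.\tag{3.8}$$
For $F=\theta\otimes G$, that is $F(x,y)=\theta(x)G(y)$, the right side of (3.8) is at most $\|G\|^2$.

Put $D(x,y):=\dot K(x,y)\mathbf 1\{|x|\le T\}$. For two independent pieces define
$$H(\mathcal E,\mathcal E'):=\sum_{(x,y)\in\mathcal E}\ \sum_{(x',y')\in\mathcal E'}\theta(x')\,\frac{D(x,y)K(x,y')-D(x,y')K(x,y)}{Q(x,y)\,Q(x',y')}.$$

**Lemma 7.** *Let $\alpha>2$. Then:*

*(i) $E[H\cdot F]=0$ for every bounded measurable function $F$ of the multiset of all entries of $\mathcal E$ and $\mathcal E'$ together.*

*(ii) $E[H\mid\mathcal E]=\langle D,\mathcal E\rangle$. The variable $Y(\mathcal E'):=E[H\mid\mathcal E']$ is centred, with $EY^2\le CT^{2-\alpha}$.*

*(iii) $EH^2\le CT^3$.*

*Proof.* (i) By (3.7), the sum of the moduli of the terms of $H$ is integrable. So $E[HF]$ is an integral over pairs of pieces with one marked step each, say $(x,y)$ and $(x',y')$.

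Exchange the part of $\mathcal E$ starting at $y$ with the part of $\mathcal E'$ starting at $y'$, and mark the new steps $(x,y')$ and $(x',y)$. This is an involution that only permutes coordinates, so it preserves the reference measure and $F$. In the product of the two densities (3.6), it changes only the factor $Q(x,y)Q(x',y')$, which cancels against the denominator in $H$. The numerator changes sign. Hence the integral vanishes.

(ii) By (3.7) and (3.4), $E[H\mid\mathcal E]=\langle D,\mathcal E\rangle$ and $Y=-p^{-1}\langle\theta\otimes G_0,\mathcal E'\rangle$, where
$$G_0(y):=\int f(x)D(x,y)\,dx=-\int_{|x|>T}f(x)\dot K(x,y)\,dx.$$
We have $\int G_0=0$. By Cauchy–Schwarz, the identity $fK=f$, and (3.3),
$$\|G_0\|^2\le\iint_{|x|>T}f(x)\frac{\dot K(x,y)^2}{K(x,y)}\,dx\,dy\le CT^{2-\alpha}.\tag{3.9}$$
Now apply (3.8).

(iii) Write $H=H_1-H_2$ according to the two terms of the numerator. Then $H_1=\langle\Lambda D,\mathcal E\rangle$, where $\Lambda(x):=\langle\theta\otimes K(x,\cdot),\mathcal E'\rangle$ has mean one.

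In $E\Lambda(x)^2$, the diagonal terms contribute at most $\|K(x,\cdot)\|^2$. From any state of $\mathcal E'$, the expected sum of the later terms of $\Lambda(x)$ is $\sum_{m\ge0}Q^m\theta\le1$, because $\theta=1-Q1$. Therefore $E\Lambda(x)^2\le\|K(x,\cdot)\|^2+2$. Applying (3.8) given $\mathcal E'$, and then (3.3), we obtain
$$EH_1^2\le C\int_{|x|\le T}f(x)(1+|x|)^{\alpha+3}dx\le CT^3.$$

Next, $H_2=\langle\theta\otimes G,\mathcal E'\rangle$ with
$$G:=\sum_{(x,y)\in\mathcal E}\frac{K(x,y)}{Q(x,y)}D(x,\cdot).$$
Here $\int G=0$. By (3.3), $\|G\|\le C\sum_{x\in\mathcal E}h(x)$, where
$$h(x):=(1+|x|)^{(\alpha+3)/2}\mathbf 1\{|x|\le T\}\le CT^{3/2}V(x).$$
Applying (3.8) given $\mathcal E$, then the Markov property and (3.5), we obtain
$$EH_2^2\le CE\Big(\sum_{x\in\mathcal E}h(x)\Big)^2\le C\int fh\sum_{m\ge0}Q^mh\le CT^{3/2}\int fhV\le CT^3.\qquad∎$$

**Theorem 8.** *Let $\alpha>0$, and let $P_{\phi,n}$ be the law of the complete sorted sample of the signed values $X_1,\dots,X_n$ from (3.1). There is $c>0$ such that, for large $n$ and all $\phi,\phi'\in\Phi$ with $|\phi-\phi'|\le c\delta_n$,*
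$$d_{TV}(P_{\phi,n},P_{\phi',n})\le\tfrac12.\tag{3.10}$$
*Consequently, every sequence of estimators $\check\phi_n$ that are symmetric in $X_1,\dots,X_n$ satisfies, for large $n$,*
$$\sup_{\phi\in\Phi}P_\phi\big(|\check\phi_n-\phi|\ge c\delta_n/2\big)\ge\tfrac14.$$
*Moreover, $\check\phi_n-\phi=o_{P_\phi}(\delta_n)$ holds only on a Lebesgue null set of $\phi$.*

*Proof.* First let $\alpha>2$, and let $F$ be a symmetric function of $X_1,\dots,X_n$ with $|F|\le1$. Since $f$ and $\theta$ do not depend on $\phi$, the sample together with its cuts has score
$$S=\sum_{t<n,\ \text{step }t\text{ uncut}}\frac{\dot K(X_t,X_{t+1})}{Q(X_t,X_{t+1})}.$$
For fixed $n$, $E_\phi|S|$ is bounded on $\Phi$. Fubini's theorem gives $E_{\phi'}F-E_\phi F=\int_\phi^{\phi'}E_s[FS]\,ds$. Since $T^{3/2}=1/\delta_n$, it suffices for (3.10) to prove
$$|E[FS]|\le CT^{3/2}.\tag{3.11}$$

The terms of $S$ with $|X_t|>T$ form a martingale. By (3.9), its second moment is at most $CnT^{2-\alpha}=CT^3$.

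Each remaining term is bounded by $CT$. The expected number of steps after the last cut is at most $1/p$, so these steps contribute $O(T)$. The number $N$ of cuts among the first $n-1$ steps is binomial with parameters $n-1$ and $p$. The event $\Omega:=\{N\ge np/2\}$ therefore fails with exponentially small probability, and its complement contributes $o(1)$. It remains to bound
$$E\Big[F\mathbf 1_\Omega\sum_{i\le N}\langle D,\mathcal E_i\rangle\Big].$$

Let $H_0(\mathcal E,\mathcal E'):=H(\mathcal E,\mathcal E')-\langle D,\mathcal E\rangle-Y(\mathcal E')$. By Lemma 7(ii), this is a degenerate kernel. On $\Omega$,
$$\sum_{i\le N}\langle D,\mathcal E_i\rangle=\frac1{N-1}\sum_{i\ne i'\le N}H(\mathcal E_i,\mathcal E_{i'})-\sum_{i\le N}Y(\mathcal E_i)-\frac1{N-1}\sum_{i\ne i'\le N}H_0(\mathcal E_i,\mathcal E_{i'}).\tag{3.12}$$
Fix $m$ and distinct $i,i'\le m$, and condition on all other pieces. Writing $|\mathcal E|$ for the length of a piece, we have
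$$\{N=m\}=\Big\{\sum_{l\le m}|\mathcal E_l|<n\le\sum_{l\le m+1}|\mathcal E_l|\Big\}.$$
So $F\mathbf 1\{N=m\}$ depends on $\mathcal E_i$ and $\mathcal E_{i'}$ only through the multiset of their entries. By Lemma 7(i), the first sum on the right of (3.12) contributes exactly zero.

The other two sums are martingales in their upper index. Doob's inequality and Lemma 7 give
$$E\max_{m\le n}\Big(\sum_{i\le m}Y(\mathcal E_i)\Big)^2\le CnT^{2-\alpha}=CT^3,$$
$$E\max_{m\le n}\Big(\sum_{i\ne i'\le m}H_0(\mathcal E_i,\mathcal E_{i'})\Big)^2\le8n^2EH^2\le Cn^2T^3.$$
Since $N-1\ge n/C$ on $\Omega$, this proves (3.11).

Now let $\alpha\le2$. Here (3.10) holds even for the unsorted sample. Put $\eta:=|\phi-\phi'|$. By (3.2),
$$\Big|\log\frac{g_\phi(y-\phi x)}{g_{\phi'}(y-\phi'x)}\Big|\le C\min\big\{\eta(1+|x|),\ \log(2+\eta|x|)\big\}.$$
A log-likelihood ratio bounded by $s$ gives a Kullback–Leibler divergence at most $\min\{s,s(e^s-1)\}$. The divergence between the transitions from $x$ is therefore at most $C\eta^2(1+|x|)^2$ for $|x|\le1/\eta$, and at most $C\log(2+\eta|x|)$ otherwise.

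The initial laws agree. Integrating against $f$, the divergence between the two samples is at most $Cn\eta^\alpha$ for $\alpha<2$, and at most $Cn\eta^2\log(1/\eta)$ for $\alpha=2$ and small $\eta$. Pinsker's inequality gives (3.10) for small $c$.

The last two statements follow by Le Cam's classical arguments [10]. Put $F_n(\phi):=P_\phi(|\check\phi_n-\phi|<c\delta_n/2)$. By (3.10),
$$F_n(\phi)+F_n(\phi+c\delta_n)\le\tfrac32$$
whenever both arguments lie in $\Phi$. This gives the bound $1/4$.

Finally, let $\Phi_0$ be the measurable subset of $\Phi$ on which $F_n\to1$. Integrate the last inequality over $\Phi_0\cap(\Phi_0-c\delta_n)$, whose Lebesgue measure tends to $|\Phi_0|$. In the limit $2|\Phi_0|\le\frac32|\Phi_0|$, so $|\Phi_0|=0$. ∎

The upper bounds in Theorems 3 and 5 are stated for a fixed process, and the last assertion of Theorem 8 matches them in that same pointwise sense. Hence (1.3) cannot be improved over any class of linear processes that contains Example 2.
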